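# Optimal Data-Dependent Bounds on Uniform Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the largest gap between empirical and true risk over a class can be bounded from the data. Rademacher and bootstrap penalties apply to every class, but they carry constant factors that are asymptotically unnecessary in low dimensions. We show when these factors are needed, and that no other method avoids the resulting loss. Consider $n$ observations and a class of $d$ bounded functions. An asymptotically valid bound can approach the ideal quantile within a factor $1+o(1)$ if and only if $\log d=o(\sqrt n)$. When $\log d/\sqrt n\to\infty$, the best factor over all procedures is exactly $4$, and twice the Rademacher bootstrap quantile attains it. For arbitrary classes, we also find the smallest inflation that makes a weighted bootstrap valid. It is $2$ for Rademacher weights, $e$ for Efron's weights and $\sqrt{2\pi}$ for Gaussian weights. No symmetry of the data is assumed.

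## 1 Introduction

Uniform deviation bounds control the gap between empirical and true risk simultaneously over a class of predictors. Let $\mathcal F$ be a class of at most $d$ functions with values in $[0,1]$, such as the losses of $d$ classifiers. Given independent observations $X_1,\dots,X_n\sim P$ with empirical measure $P_n$, the quantity to be bounded is
$$Z=\sqrt n\,\sup_{f\in\mathcal F}|P_nf-Pf| .$$
The smallest constant that bounds $Z$ with probability $1-\alpha$ is its $(1-\alpha)$-quantile $q$. Since $q$ depends on the unknown $P$, one looks for a statistic $R$, called a *radius*, such that
$$\Pr(Z>R)\le\alpha+o(1)\qquad\text{and}\qquad \Pr(R>c\,q)=o(1), \tag{1}$$
with the ratio $c$ as small as possible.

There are two main approaches. The first estimates $q$ by the bootstrap. It gives $c$ arbitrarily close to one for a fixed Donsker class (Giné and Zinn, 1990), and for classes that do not grow too quickly (Chernozhukov et al., 2022; Deng, 2020). The second uses symmetrization and leads to Rademacher penalties (Koltchinskii, 2001; Bartlett et al., 2002). It applies to every class, but multiplies the resampled deviation by two.

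Arlot et al. (2010, Section 2.2) point out that this factor two is unavoidable for fixed $n$ and unnecessary in the classical limit. They remove it for symmetric distributions and conjecture that a weaker assumption suffices. This raises two questions. How large can the class be before a constant factor must be paid? Beyond that size, is the loss a defect of symmetrization, or must every method pay it?

We answer both questions. Table 1 gives an overview of the following results.

1. For arbitrary classes, we bound the bootstrap quantile above and below by constant multiples of $q$, and show that both constants are sharp. Rademacher weights give the ratio $4$, and all other weights give a larger ratio.
2. We prove that no radius of any kind has a ratio below $4$ when $\log d/\sqrt n\to\infty$. This holds for a known class of binary functions and with unlimited computation.
3. We prove that ratios arbitrarily close to one are achievable exactly when $\log d=o(\sqrt n)$. In that range, every standard bootstrap achieves them.

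| Method | Inflation and ratio, $\log d\ll\sqrt n$ | Inflation, $\log d\gg\sqrt n$ | Ratio, $\log d\gg\sqrt n$ |
|---|---|---|---|
| Rademacher weights | $1$ | $2$ | $4$ |
| Mammen's two-point weights | $1$ | $\sqrt5$ | $5$ |
| Efron's weights | $1$ | $e$ | $\infty$ |
| Gaussian weights | $1$ | $\sqrt{2\pi}$ | $\infty$ |
| Best over all radii | $1$ (ratio) | – | $4$ |

*Table 1: The inflation is the infimum of the multiples of the bootstrap quantile that are valid. The ratio is the infimum of the achievable $c$ in (1).*

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 treat arbitrary and small classes, respectively, and Section 5 combines them. The proofs are in the appendices.

## 2 Background

### 2.1 Valid and Tight Radii

An *instance* is a pair $(P,\mathcal F)$, where $\mathcal F$ is a countable class of measurable $[0,1]$-valued functions. For a real random variable $T$, let $q_u(T)=\inf\{t:\Pr(T\le t)\ge u\}$. Throughout, $\alpha,\sigma_0\in(0,1/2)$ are fixed, and $q=q_{1-\alpha}(Z)$.

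For $d\in\mathbb N\cup\{\infty\}$, let $\mathcal M(d)$ be the collection of instances such that $|\mathcal F|\le d$ and $\operatorname{Var}_P(f)\ge\sigma_0^2$ for *at least one* $f\in\mathcal F$. The variance condition only keeps $q$ away from zero, so that ratios are meaningful. The other variances and all correlations are unrestricted.

A radius is a sequence of possibly randomized statistics $R_n=R_n(X_1,\dots,X_n;\mathcal F)$. Given a sequence $(d_n)$, we call it *valid* and *$c$-tight* if, respectively,
$$\limsup_{n\to\infty}\sup_{\mathcal M(d_n)}\Pr(Z>R_n)\le\alpha,\qquad \lim_{n\to\infty}\sup_{\mathcal M(d_n)}\Pr(R_n>cq)=0 .$$
The *optimal ratio* $c^\star$ is the infimum of those $c$ for which a valid, $c$-tight radius exists. Applying the central limit theorem to a single Bernoulli function shows that $c^\star\ge1$.

### 2.2 Weighted Bootstraps

Given weights $\xi_1,\dots,\xi_n$ independent of the data, the bootstrap statistic is
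$$Z^*=\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\xi_i\big(f(X_i)-P_nf\big)\Big| .$$
We write $\Pr^*$ and $\mathbb E^*$ for probability and expectation given the data, and $\hat q$ for the conditional $(1-\alpha)$-quantile of $Z^*$.

**Assumption 1.** One of the following holds.

- The weights are independent copies of a variable $\xi$ with mean zero, variance one, and $\mathbb Ee^{t|\xi|}<\infty$ for some $t>0$.
- The weights are Efron's, so that $(\xi_i+1)_{i\le n}\sim\mathrm{Multinomial}(n;1/n,\dots,1/n)$. In this case $\xi$ denotes a variable with $\xi+1\sim\mathrm{Poisson}(1)$.

Two constants will describe each bootstrap:
$$\kappa=\frac1{\mathbb E\xi_+},\qquad \rho=\operatorname{ess\,sup}\xi-\operatorname{ess\,inf}\xi .$$
Note that $\kappa\ge2$, and that $\rho$ may be infinite. Rademacher weights have $\kappa=\rho=2$.

### 2.3 Other Related Work

The classical symmetrization inequalities place $\mathbb EZ$ between one half and twice the centred Rademacher average. Cousins and Riondato (2020) study the empirically centred version. Fromont (2007) extends the upper bound to other weights, and the constant $\kappa$ originates there. To bound $Z$ itself, these results are combined with concentration inequalities; see Maillard and Saumard (2026) for recent ones. The added deviation term has the same order as $q$ whenever $q$ stays bounded, so this route does not directly give the ratio $4$. It also says nothing about competing procedures.

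The nearest earlier work is that of Arlot et al. (2010), who build confidence regions in arbitrary dimension from resampled expectations and quantiles. Their quantile results require symmetric data and Rademacher weights.

Without symmetry, Chernozhukov et al. (2022) show that adding a small constant to $\hat q$ gives a valid bound. They require $\log^3(dn)=o(n)$ for Efron's weights and for weights that match the third moment, and $\log^5(dn)=o(n)$ for other sub-Gaussian weights. Deng (2020) multiplies $\hat q$ by $1.01$ instead. His condition is $\log^3(dn)=o(n)$ for quantiles of constant order, and it weakens as the quantile grows. Both papers allow unbounded data, which we do not. For bounded data, we reach the exact worst-case threshold $\log^2d=o(n)$ without moment matching.

On the negative side, Bartlett et al. (2010) show that a sharp bound on the risk of the empirical minimizer cannot always be recovered from data. Our lower bound shares with their work the idea that different problems can look alike on the sample. It concerns the uniform deviation, and it identifies both the constant and the class size at which the obstruction begins.

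## 3 Bounds for Arbitrary Classes

### 3.1 A Bootstrapped Radius

For large classes, the bootstrap does not estimate the law of $Z$ consistently. Its quantile nevertheless stays within explicit factors of the true one. The following result is proved in Appendix B.1.

**Theorem 1 (Bootstrap quantiles for arbitrary classes).** *Suppose Assumption 1 holds. For every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \inf_{\mathcal M(\infty)}\Pr\Big(\frac{1-\varepsilon}{\kappa}\,q\ \le\ \hat q\ \le\ (1+\varepsilon)\rho\,q\Big)=1 .$$

In particular, for every $\lambda>\kappa$, the radius $\lambda\hat q$ is at least $q$ with probability tending to one, and is therefore valid. It is $c$-tight for every $c>\lambda\rho$.

The difficult case is when $Z$ stays bounded, because a comparison of expectations then gives no comparison of quantiles. We show that $Z$ is then close to a variable of the form $\max_{j,\pm}(\pm G_j+a_j^\pm)$, where $G$ is a finite-dimensional Gaussian vector and the $a_j^\pm$ are deterministic offsets. The bootstrap reproduces $G$ correctly and distorts only the offsets. These are expectations, so symmetrization applies to them.

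Neither constant can be improved, as the next result shows. Its proof is in Appendix B.4.

**Proposition 2 (Sharpness of the constants).** *Suppose Assumption 1 holds and $\log d_n/\sqrt n\to\infty$.*

1. *For every $\lambda<\kappa$, there are instances in $\mathcal M(d_n)$ with $\Pr(Z\le\lambda\hat q)\to0$.*
2. *For every $\lambda<\rho$, there are instances in $\mathcal M(d_n)$ with $\Pr(\hat q>\lambda q)\to1$.*

**Remark 2.1.** The best ratio among valid multiples of $\hat q$ is therefore $\kappa\rho$, which is infinite for unbounded $\xi$. If $\xi$ has essential infimum $-b$ and essential supremum $a$, then $\xi_+\le a(\xi+b)/(a+b)$, with equality only at the two endpoints. Hence
$$\kappa\rho\ge\frac{(a+b)^2}{ab}\ge4,$$
and $\kappa\rho=4$ only for Rademacher weights.

### 3.2 A Matching Lower Bound

A radius may use its knowledge of $\mathcal F$ in any way and need not resemble a bootstrap. This freedom does not improve the ratio. The proof of the next theorem is in Appendix B.3.

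**Theorem 3 (Lower bound for all radii).**

1. *If $\log d_n/\sqrt n\to\infty$ and $0<c<4$, then every radius satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal M(d_n)}\Pr(Z>R_n)+\sup_{\mathcal M(d_n)}\Pr(R_n>cq)\Big\}\ge1 .$$
2. *If $\limsup_n\log d_n/\sqrt n>0$, then there is $c>1$ such that no valid radius is $c$-tight.*

*Both statements hold when $\mathcal F$ is restricted to be the class of coordinate functions on a binary cube.*

To see where the number $4$ comes from, consider a rarely visited region that contains about $m\gg\sqrt n$ observations. The class of all subsets of this region has unnormalized deviation about $m$. We construct a second class that also shatters the observed points, but whose deviation is only about $m/4$. We then hide the first class among many random members of the second. Every pattern already occurs many times in the data, so the insertion cannot be detected.

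**Remark 3.1.** Since $\operatorname{Var}(Z)\le1/2$, the same construction shows that no statistic lies in $[\mathbb EZ,c\,\mathbb EZ]$ with probability tending to one uniformly, for any $c<4$. The combined loss of the two classical symmetrization inequalities is thus unavoidable for every estimator of $\mathbb EZ$.

**Remark 3.2.** For the one-sided gap $\sqrt n\sup_f(Pf-P_nf)$ and its own quantile, part 1 holds for *every* finite $c$. This is shown at the end of Appendix B.3.

## 4 Bounds for Small Classes

We now show that the obstruction disappears below $\log d\asymp\sqrt n$. The next result holds for finite samples and needs no variance condition. It is proved in Appendix B.5.

**Theorem 4 (Bootstrap tails for small classes).** *Suppose Assumption 1 holds and $|\mathcal F|=d<\infty$. Let $\varepsilon,\delta\in(0,1)$ satisfy $\ell:=\log(2d/\delta)\le\varepsilon^2n$. With probability at least $1-\delta$ over the data, for all $t\ge0$,*
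$$\Pr\big(Z>(1+\varepsilon)t+r\big)\le{\Pr}^*(Z^*>t)+\delta,\qquad {\Pr}^*\big(Z^*>(1+\varepsilon)t+r\big)\le\Pr(Z>t)+\delta .$$
*Here*
$$r=C\Big(\sqrt{\varepsilon\log(2/\delta)}+\frac{\ell}{\varepsilon\sqrt n}\Big),$$
*and $C$ depends only on the law of $\xi$.*

The proof uses Lindeberg replacement with a soft maximum, following Chatterjee (2005) and Chernozhukov et al. (2013). The Hessian of the soft maximum changes only by a multiplicative factor under a bounded perturbation, a form of self-concordance familiar from Bach (2010). Inflating one of the two sums by $1+\varepsilon$ therefore absorbs the main Taylor remainder.

**Corollary 5.** *Suppose Assumption 1 holds and $\log d_n=o(\sqrt n)$. Then $\hat q/q\to1$ in probability, uniformly over $\mathcal M(d_n)$.*

**Remark 5.1.** For Rademacher weights, the same argument gives, for all $n$ and all $\varepsilon\in(0,1]$,
$$\Big(1-\frac2{\sqrt n}\Big)\mathbb EZ\le(1+\varepsilon)\,\mathbb EZ^*+\frac{5\log(2d)}{\varepsilon\sqrt n}. \tag{2}$$
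For the supremum norm, this is an inequality of the kind conjectured by Arlot et al. (2010), with a bound on the dimension in place of symmetry. Corollary 5 and (2) are proved in Appendix B.6.

## 5 The Optimal Ratio

Combining the two preceding sections gives our main conclusion.

**Theorem 6 (Optimal ratio).** *For every sequence $(d_n)$, we have $1\le c^\star\le4$. Moreover,*
$$c^\star=1\iff\log d_n=o(\sqrt n),\qquad\text{and}\qquad c^\star=4\ \text{ if }\ \log d_n/\sqrt n\to\infty .$$

Indeed, Theorem 1 with Rademacher weights gives $c^\star\le4$. Corollary 5, applied to the radii $(1+\varepsilon)\hat q$, gives $c^\star=1$ for small classes. Theorem 3 gives both lower bounds.

## 6 Conclusion

The accuracy of data-dependent uniform deviation bounds has a transition at $\log d\asymp\sqrt n$, well before uniform convergence itself can fail at $\log d\asymp n$. Below the transition, an arbitrarily small inflation makes any standard bootstrap valid. Above it, every method loses a factor $4$ on some instance, and the doubled Rademacher quantile loses no more.

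Three questions remain open.

- **The critical window.** When $\log d_n/\sqrt n$ has a finite positive limit, we only know that $c^\star\in(1,4]$.
- **Rates for arbitrary classes.** Theorem 1 is uniform over instances, but our proof uses subsequences and gives no rate.
- **Unbounded losses.** All our results concern bounded functions. The transition may move under moment conditions.

## Appendix A Auxiliary Results

We write
$$\nu(f)=\sqrt n(P_nf-Pf),\qquad \nu^\circ(f)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\big(f(X_i)-Pf\big),\qquad Z^\circ=\sup_{f\in\mathcal F}|\nu^\circ(f)| .$$
In $\nu^\circ$, the weights are always independent copies of $\xi$. For Efron's bootstrap they are thus centred Poisson variables. The Efron–Stein inequality gives $\operatorname{Var}Z\le1/2$. Its leave-one-out form gives $\operatorname{Var}Z^\circ\le\sum_i\mathbb E\xi_i^2/n=1$.

### A.1 Results from the Literature

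*Concentration* (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $L=\sup_g n^{-1/2}\sum_ig(W_i)$, where the $W_i$ are i.i.d. and $g$ ranges over a countable class of centred functions with $|g|\le B$ and variance at most $s^2$. Then, for $x>0$,
$$\Pr(|L-\mathbb EL|\ge x)\le2\exp\Big(-\frac{x^2}{2s^2+Bn^{-1/2}(4\mathbb EL+3x)}\Big). \tag{3}$$

*Gaussian processes* (Talagrand, 2014, Section 2.4). Let $(G_t)_{t\in T}$ be a centred Gaussian process on a finite set, with distance $\|G_s-G_t\|_{L^2}$. There are universal constants $c_0,C_0>0$ with the following properties.

- *Sudakov minoration.* If all pairwise distances exceed $\delta$, then $\mathbb E\max_TG\ge c_0\delta\sqrt{\log|T|}$.
- *Majorizing measure theorem.* There are nested partitions $(\mathcal A_k)_{k\ge0}$ of $T$ with $|\mathcal A_k|\le2^{2^k}$ such that, for every $t\in T$, the cells $\mathcal A_k(t)$ containing $t$ satisfy
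$$\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal A_k(t)\le C_0\,\mathbb E\max_TG. \tag{4}$$

### A.2 Regularity of the Quantiles

**Lemma 7.** *For every instance and all $0<u<v<1$,*
$$q_v(Z)-q_u(Z)\le\frac4{\sqrt n}+\sqrt{\frac{v-u}{2u(1-v)}} .$$
*Moreover, $\liminf_n\inf_{\mathcal M(\infty)}q>0$.*

*Proof.* Put $s=q_u(Z)+2/\sqrt n$ and $t=q_v(Z)-2/\sqrt n$. We may assume $s<t$. Let $T$ be $Z$ clipped to $[s,t]$. Since $\Pr(T=s)\ge u$ and $\Pr(T=t)\ge1-v$, we have $\operatorname{Var}T\ge u(1-v)(t-s)^2$.

Replacing one observation changes $Z$, and hence $T$, by at most $n^{-1/2}$. It can change $T$ only if $q_u(Z)<Z<q_v(Z)$, an event of probability at most $v-u$. The Efron–Stein inequality gives $\operatorname{Var}T\le(v-u)/2$, which proves the first claim. The second follows from the Berry–Esseen theorem, applied to a function of variance at least $\sigma_0^2$. ∎

### A.3 Comparison of Expectations

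The following lemma uses the standard symmetrization argument; see Fromont (2007). Put $\rho_+=\operatorname{ess\,sup}\xi$ and $\rho_-=-\operatorname{ess\,inf}\xi$.

**Lemma 8.** *Let $\mathcal G$ be a countable, uniformly bounded class. Put $a^\pm=\mathbb E\sup_{\mathcal G}(\pm\nu)$ and $b^\pm=\mathbb E\sup_{\mathcal G}(\pm\nu^\circ)$. Then*
$$\max(a^+,a^-)\le\kappa\min(b^+,b^-).$$
*If $\rho<\infty$, then also $b^\pm\le\rho_+a^\pm+\rho_-a^\mp$. In particular, $\mathbb EZ\le\kappa\,\mathbb EZ^\circ$, and $\mathbb EZ^\circ\le\rho\,\mathbb EZ$ when $\rho<\infty$.*

*Proof.* For $t\in\mathbb R^n$, let $\psi(t)=\mathbb E\sup_gn^{-1/2}\sum_it_i(g(X_i)-Pg)$. This function is convex and positively homogeneous. By Jensen's inequality, it does not increase when a coordinate of $t$ is set to zero.

Write $\boldsymbol\xi$ for the weight vector. Then
$$b^+=\mathbb E\psi(\boldsymbol\xi)\ge\mathbb E\psi(\boldsymbol\xi_+)\ge\psi(\mathbb E\boldsymbol\xi_+)=a^+/\kappa .$$
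Keeping the negative coordinates instead gives $b^+\ge a^-/\kappa$, because $\mathbb E\xi_-=\mathbb E\xi_+$.

On the cube $[0,\rho_+]^n$, the function $\psi$ is maximized at a vertex, and hence at $\rho_+\mathbf 1$. The same reasoning applies to $[-\rho_-,0]^n$. Therefore
$$\psi(\boldsymbol\xi)\le\psi(\boldsymbol\xi_+)+\psi(-\boldsymbol\xi_-)\le\rho_+a^++\rho_-a^- .$$
Replacing $\mathcal G$ by $-\mathcal G$ gives the claims for $b^-$. Taking $\mathcal G=\mathcal F\cup(-\mathcal F)$ gives the last statement. ∎

### A.4 Removing the Empirical Centring

**Lemma 9.** *Suppose Assumption 1 holds and $n\ge4$. The weights of $Z^*$ and $Z^\circ$ can be coupled, independently of the data, so that*
$$\mathbb E|Z^*-Z^\circ|\le Cn^{-1/4}(1+\mathbb EZ^\circ),$$
*where $C$ depends only on $\kappa$. Consequently, along any sequence of instances with $\mathbb EZ^\circ\to\infty$, we have $\hat q/\mathbb EZ^\circ\to1$ in probability.*

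*Proof.* For independent weights, $|Z^*-Z^\circ|\le|n^{-1}\sum_i\xi_i|\,Z$. By Lemma 8, the expectation of this is at most $\kappa n^{-1/2}\mathbb EZ^\circ$.

For Efron's weights, let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and put
$$T_k=\sup_f\Big|n^{-1/2}\sum_{l\le k}\big(f(X_{I_l})-P_nf\big)\Big|,\qquad\mu_k=\mathbb E^*T_k .$$
Then $T_n$ is Efron's statistic. For an independent $N\sim\mathrm{Poisson}(n)$, the variable $T_N$ is the bootstrap statistic with independent centred Poisson weights.

Given the data, $(T_k)$ is a submartingale with increments bounded by $n^{-1/2}$. Also, $\mu_k/k$ is nonincreasing, by exchangeability and Jensen's inequality. Hence $|\mu_k-\mu_n|\le|k-n|\mu_n/n$. The Doob decomposition, whose predictable part is nondecreasing, now gives
$$\mathbb E^*|T_k-T_n|\le\sqrt{|k-n|/n}+|k-n|\,\mu_n/n .$$
Since $\mathbb E|N-n|\le\sqrt n$, we obtain $\mathbb E^*|T_N-T_n|\le n^{-1/4}+n^{-1/2}\mu_n$. For $n\ge4$, this also implies $\mu_n\le2(1+\mathbb E^*T_N)$. Applying the first paragraph to $T_N$ proves the inequality.

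If $\mathbb EZ^\circ\to\infty$, the inequality and $\operatorname{Var}Z^\circ\le1$ show that $Z^*/\mathbb EZ^\circ\to1$ in probability. By Markov's inequality, $\Pr^*(|Z^*/\mathbb EZ^\circ-1|>x)\to0$ in probability for each $x>0$. This gives the claim for $\hat q$. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 1

We work along sequences of instances and suppress the dependence of $P$ and $\mathcal F$ on $n$. The first step splits the class into finitely many cells on which the local suprema are almost deterministic.

**Lemma 10.** *Suppose $\sup_n\mathbb EZ^\circ<\infty$, and let $\eta>0$. Along a subsequence, there are a fixed integer $J$, partitions $\mathcal F=A_1\cup\dots\cup A_J$ and points $f_j\in A_j$ with the following property. Put*
$$L_j^\pm=\sup_{f\in A_j}\pm\nu(f-f_j),\qquad L_j^{\circ\pm}=\sup_{f\in A_j}\pm\nu^\circ(f-f_j).$$
*With probability at least $1-\eta^3-o(1)$, each of these $4J$ variables is within $\eta$ of its expectation.*

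*Proof.* By Lemma 8, $B_0=\sup_n\mathbb EZ$ is finite. Let $G$ be the centred Gaussian process on $\mathcal F$ with covariance $\operatorname{Cov}_P$. Distances on $\mathcal F$ are measured by $\operatorname{Var}_P(f-g)^{1/2}$.

*A finite net.* For any subsets $T_n\subset\mathcal F$ of bounded cardinality,
$$\limsup_n\mathbb E\max_{T_n}G\le B_0. \tag{5}$$
To see this, pass to a subsequence along which the upper limit is attained, $|T_n|$ is constant, and the covariance matrices converge. By the central limit theorem, $(\nu(f))_{f\in T_n}$ and $(G_f)_{f\in T_n}$ have the same weak limit. Both are bounded in $L^2$, so their expected maxima have the same limit, which is at most $B_0$.

Fix $\theta>0$, and put $\bar k=\lceil C_0(B_0+1)/\theta\rceil$ and $\delta=\theta2^{-\bar k/2}$. Choose an integer $N_0$ with $c_0\delta\sqrt{\log N_0}>B_0$. By (5) and Sudakov minoration, for large $n$ there are no $N_0$ points of $\mathcal F$ at pairwise distances exceeding $\delta$. A maximal separated set $T$ is therefore a $\delta$-net with $|T|<N_0$. By (5) again, $\mathbb E\max_TG\le B_0+1$ for large $n$.

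*The partition.* Apply (4) to $T$. For each $t\in T$, there is a smallest $k(t)\in\{1,\dots,\bar k\}$ such that
$$2^{k(t)/2}\operatorname{diam}\mathcal A_{k(t)}(t)\le\theta .$$
The partitions are nested, so $k(\cdot)$ is constant on $\mathcal A_{k(t)}(t)$. Hence these cells partition $T$. We call $k(t)$ the level of the cell.

Choose a point $f_j$ in each cell, and add each $f\in\mathcal F\setminus T$ to the cell of a net point within distance $\delta$. There are at most $2^{2^k}$ cells of level $k$. Every member of such a cell is within $2\theta2^{-k/2}$ of its chosen point. The number of cells is bounded, so it is constant along a subsequence.

*Concentration.* In $L_j^{\circ\pm}$, replace each $\xi_i$ by $\xi_i\mathbf 1\{|\xi_i|\le n^{1/4}\}$. This changes the variable by at most $2\sqrt n\,\mathbb E[|\xi|\mathbf 1\{|\xi|>n^{1/4}\}]=o(1)$ in $L^1$. The summands remain centred, because the weights are independent of the data, and their variances do not increase.

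All the expectations involved are bounded, since $0\le L_j^\pm\le2Z$ and $0\le L_j^{\circ\pm}\le2Z^\circ$. For a cell of level $k$, apply (3) with $B=2n^{1/4}$, $s^2=4\theta^22^{-k}$ and $x=\eta/2$. A union bound shows that the upper limit of the failure probability is at most
$$8\sum_{k\ge1}2^{2^k}\exp\Big(-\frac{\eta^22^k}{32\theta^2}\Big).$$
This is at most $\eta^3$ when $\theta$ is small enough. ∎

*Proof of Theorem 1.* If $\rho<\infty$, we may assume $\rho_+\ge1$. Indeed, $\mathbb E\xi^2=1$ forces $\max(\rho_+,\rho_-)\ge1$, and changing the sign of the weights leaves $Z^*$ unchanged.

Suppose the theorem is false. Then there is a sequence of instances, with $n\to\infty$, along which the event in the theorem fails with probability at least some $p_0>0$. After passing to a subsequence, one of two cases holds.

*Case 1: $\mathbb EZ^\circ\to\infty$.* Lemma 9 gives $\hat q/\mathbb EZ^\circ\to1$ in probability, and Chebyshev's inequality gives $q=\mathbb EZ+O(1)$. By Lemma 8, the event in the theorem then has probability tending to one, a contradiction.

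*Case 2: $\mathbb EZ^\circ$ is bounded.* Fix a small $\eta\in(0,p_0)$ and apply Lemma 10. Along a further subsequence, $\mathbb EL_j^\pm\to a_j^\pm$, $\mathbb EL_j^{\circ\pm}\to b_j^\pm$, and the covariance matrix of $(f_j)_{j\le J}$ converges to some $\Gamma$. Let $G\sim\mathcal N(0,\Gamma)$, and define
$$H(x)=\max_{j,\pm}(\pm x_j+a_j^\pm),\qquad H^\circ(x)=\max_{j,\pm}(\pm x_j+b_j^\pm).$$
Write $h_v$ and $h_v^\circ$ for the $v$-quantiles of $H(G)$ and $H^\circ(G)$.

We first compare these two limits. By Lemma 8 and $\kappa\ge1$,
$$H(x)\le\max_j\big(|x_j|+\kappa\min(b_j^+,b_j^-)\big)\le\kappa H^\circ(x).$$
Next suppose $\rho<\infty$, and let $\bar a=\max_{j,\pm}a_j^\pm$. Lemma 8 and $\rho_+\ge1$ give $b_j^\pm\le a_j^\pm+(\rho-1)\bar a$, so $H^\circ\le H+(\rho-1)\bar a$. By symmetry of $G$, we have $\Pr(H(G)\ge\bar a)\ge1/2$, so $\bar a\le h_v$ whenever $v>1/2$. Consequently,
$$h_v\le\kappa h_v^\circ\quad\text{and}\quad h_v^\circ\le\rho h_v\qquad\text{for }v\in(1/2,1). \tag{6}$$
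Here and below, inequalities involving $\rho$ are needed only when $\rho<\infty$.

We now return to $Z$ and $Z^*$. We have $Z=\max_{j,\pm}(\pm\nu(f_j)+L_j^\pm)$, and likewise for $Z^\circ$. By Lemmas 9 and 10, with probability at least $1-\eta^3-o(1)$,
$$\big|Z-H\big((\nu(f_j))_j\big)\big|\le2\eta,\qquad\big|Z^*-H^\circ\big((\nu^\circ(f_j))_j\big)\big|\le2\eta .$$
By Markov's inequality, with probability at least $1-\eta^2-o(1)$ over the data, the second inequality has conditional probability at least $1-\eta$.

The vector $(\nu(f_j))_j$ converges weakly to $G$. The conditional covariance of $(\nu^\circ(f_j))_j$ tends to $\Gamma$ in probability. By Lyapunov's theorem, its conditional law converges weakly to that of $G$, in probability. Put $u=1-\alpha$. For large $n$, it follows that
$$q_{u-4\eta}(Z)\le h_{u-2\eta}+3\eta,\qquad h_{u+2\eta}\le q_{u+4\eta}(Z)+3\eta,$$
and that, with probability at least $1-\eta$,
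$$h^\circ_{u-2\eta}-3\eta\le\hat q\le h^\circ_{u+2\eta}+3\eta .$$

Combine these inequalities with (6) and Lemma 7. For large $n$, with probability at least $1-\eta$,
$$\kappa\hat q\ge q-C\sqrt\eta\qquad\text{and}\qquad\hat q\le\rho\,(q+C\sqrt\eta),$$
where $C$ depends only on $\alpha$ and $\kappa$. Since $q$ is bounded away from zero, a small enough $\eta$ gives a contradiction. ∎

### B.2 A Family of Hard Instances

Theorem 3 and Proposition 2 use the same construction. Fix $\gamma\le1/20$ such that $1/\gamma$ is an integer, and put
$$m=\min\big\{\lfloor\tfrac\gamma4\log_2d_n\rfloor,\ \lfloor n^{3/4}\rfloor\big\},\qquad M=m/\gamma .$$
Then $16^M\le d_n$. If $\log d_n/\sqrt n\to\infty$, then $m/\sqrt n\to\infty$. If only $\limsup_n\log d_n/\sqrt n>0$, we pass to a subsequence along which $m/\sqrt n\to\mu\in(0,\infty]$.

Let $\omega$ be a latent variable with values in $\{\top,\bot\}\cup\mathbb Z_M$. It equals $\top$ with probability $1/2$, each point of $\mathbb Z_M$ with probability $\gamma/n$, and $\bot$ otherwise. For $S\subset\mathbb Z_M$, let $\phi_S$ be the indicator of $\{\top\}\cup S$.

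A *list* $(S_1,\dots,S_d)$ of subsets of $\mathbb Z_M$, with $d\le16^M$, defines an instance. The observation is
$$X=(\phi_{S_1}(\omega),\dots,\phi_{S_d}(\omega))\in\{0,1\}^d,$$
and $\mathcal F$ consists of the $d$ coordinate functions. The list is thus part of the unknown distribution, while the class is known. Every coordinate has mean in $[1/2,1/2+m/n]$, so these instances belong to $\mathcal M(d_n)$ for large $n$.

Given the latent sample $\omega_1,\dots,\omega_n$, let $N(S)$ count the sample points in $S$. Let $N=N(\mathbb Z_M)$, and let $O\subset\mathbb Z_M$ be the set of visited points. Put
$$\Delta(S)=N(S)-\gamma|S|,\qquad G_n=\frac{\#\{i:\omega_i=\top\}-n/2}{\sqrt n}.$$
Then $G_n$ converges weakly to $\mathcal N(0,1/4)$, and
$$Z=\max_{j\le d}\big|G_n+\Delta(S_j)/\sqrt n\big|. \tag{7}$$

An *arc* is a cyclic interval of $\mathbb Z_M$, possibly empty or full. Let $\mathcal S_k$ be the family of sets $S$ for which some arc $I$ satisfies $|S\setminus I|\le k$ and $|I\setminus S|\le k$. Finally, define the event
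$$E=\{|\Delta(I)|\le\gamma m\text{ for all arcs }I\}\cap\{N-|O|\le\gamma m\}.$$

**Lemma 11.** *We have $\Pr(E)\to1$. On $E$, for $m\ge2$, the following hold.*

1. *If $k\le m$ and $S\in\mathcal S_k$, then $|\Delta(S)|\le k+3\gamma m$.*
2. *$\Delta(O)\ge(1-2\gamma)m$ and $\Delta(\mathbb Z_M\setminus O)\le-(1-2\gamma)m$.*
3. *If $k=(1/4+4\gamma)m$, then every $T\subset O$ equals $S\cap O$ for some $S\in\mathcal S_k$.*

*Proof.* Cut $\mathbb Z_M$ into $8/\gamma$ arcs of nearly equal length. Each piece has expected count at most $\gamma m/8+\gamma$. By Chebyshev's inequality, $\Delta=O_P(\sqrt m)$ on each piece. Any arc contains a union of pieces and is covered by adding at most two more. Hence the first event in $E$ has probability tending to one.

Next, $N-|O|$ is at most the number of pairs $i<i'$ with $\omega_i=\omega_{i'}\in\mathbb Z_M$. This number has mean at most $\gamma m/2$ and variance at most $\gamma m/2+\gamma^2m$. Chebyshev's inequality now gives $\Pr(E)\to1$.

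On $E$, we have $|N-m|\le\gamma m$, and so $(1-2\gamma)m\le|O|\le(1+\gamma)m$.

*Part 1.* Every set $A$ with $|A|\le k$ satisfies $-\gamma k\le\Delta(A)\le k+\gamma m$. The claim follows from $\Delta(S)=\Delta(I)+\Delta(S\setminus I)-\Delta(I\setminus S)$.

*Part 2.* We have $\Delta(O)=N-\gamma|O|\ge(1-\gamma)^2m$ and $\Delta(\mathbb Z_M\setminus O)=-m+\gamma|O|$.

*Part 3.* Let $p=|T|/|O|$. A uniformly rotated arc of length $\lceil pM\rceil$ misses each given point with probability at most $1-p$. Some such arc $I$ therefore satisfies
$$|T\setminus I|\le p(1-p)|O|\le(1+\gamma)m/4\le k .$$
Moreover, $|I\cap O|\le N(I)\le pm+\gamma+\gamma m$ and $|T|\ge p(1-2\gamma)m$. Thus
$$|(I\cap O)\setminus T|=|I\cap O|-|T|+|T\setminus I|\le\gamma+3\gamma m+(1+\gamma)m/4\le k .$$
The set $S=(I\setminus O)\cup T$ satisfies $S\cap O=T$, $S\setminus I=T\setminus I$ and $I\setminus S=(I\cap O)\setminus T$, as required. ∎

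### B.3 Proof of Theorem 3

*Two priors.* Let $\mathcal S=\mathcal S_k$ with $k=(1/4+4\gamma)m$. Take $d=16^M$, and divide the coordinates into $2^M$ blocks of size $8^M$, indexed by the subsets $T\subset\mathbb Z_M$. Define two priors on lists.

- Under $\Pi_0$, the entries are independent and uniform on $\mathcal S$.
- Under $\Pi_1$, a list is first drawn from $\Pi_0$. Then, independently for each $T$, one uniformly chosen entry of block $T$ is replaced by $T$.

Put $\theta_0=1/4+7\gamma$ and $\theta_1=1-2\gamma$. Every list drawn from $\Pi_1$ contains all subsets of $\mathbb Z_M$. By (7) and Lemma 11, on $E$,
$$Z\le|G_n|+\frac{\theta_0m}{\sqrt n}\ \text{ under }\Pi_0,\qquad Z\ge|G_n|+\frac{\theta_1m}{\sqrt n}\ \text{ under }\Pi_1. \tag{8}$$
Let $z$ be the $(1-\alpha)$-quantile of $|\mathcal N(0,1/4)|$. Neither $E$ nor $G_n$ depends on the list. Hence all lists in the support of $\Pi_0$ satisfy $q\le\bar q_n$, for one deterministic sequence
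$$\bar q_n=z+\theta_0m/\sqrt n+o(1).$$

*The priors cannot be distinguished.* The latent sample is independent of the list and has the same law under both priors. Condition on a latent sample in $E$. The data are then a function of the traces $(S_j\cap O)_{j\le d}$. Under $\Pi_0$, these traces are i.i.d., and part 3 of Lemma 11 gives
$$p_T:=\Pi_0(S_1\cap O=T\cap O)\ge1/|\mathcal S|\ge2^{-M}\qquad\text{for all }T\subset\mathbb Z_M .$$
The likelihood ratio of the traces under $\Pi_1$ with respect to $\Pi_0$ is
$$\prod_{T\subset\mathbb Z_M}\ \frac1{8^M}\sum_{j\in\text{block }T}\frac{\mathbf 1\{S_j\cap O=T\cap O\}}{p_T}.$$
Under $\Pi_0$, the factors are independent, with mean one and variance at most $1/(8^Mp_T)\le4^{-M}$. The second moment of the ratio is therefore at most $(1+4^{-M})^{2^M}\le\exp(2^{-M})$. It follows that the total variation distance between the two marginal laws of the data is at most
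$$\Pr(E^c)+\tfrac12\sqrt{\exp(2^{-M})-1}=o(1).$$

*Conclusion.* Let $\beta_n=\sup_{\mathcal M(d_n)}\Pr(R_n>cq)$. The event $\{R_n>c\bar q_n\}$ has probability at most $\beta_n$ under $\Pi_0$, and hence at most $\beta_n+o(1)$ under $\Pi_1$. By (8),
$$\sup_{\mathcal M(d_n)}\Pr(Z>R_n)+\beta_n\ \ge\ \Pr\Big(|G_n|+\frac{\theta_1m}{\sqrt n}>c\bar q_n\Big)-o(1). \tag{9}$$

For part 1, choose $\gamma$ so small that $c\theta_0<\theta_1$, which is possible because $c<4$. Since $m/\sqrt n\to\infty$, the right side of (9) tends to one.

For part 2, take $\gamma=1/20$, so that $\theta_0<\theta_1$. Choose
$$1<c<\frac{z+\theta_1\mu}{z+\theta_0\mu},$$
where the fraction is read as $\theta_1/\theta_0$ if $\mu=\infty$. Along the chosen subsequence, the right side of (9) has a limit strictly greater than $\alpha$. A $c$-tight radius therefore cannot be valid. ∎

*Proof of Remark 3.2.* Use $\mathcal S=\{S:|S|\le2m\}$ instead. On $E$, this family contains every subset of $O$, so the two priors remain indistinguishable. Every $S\in\mathcal S$ satisfies $-\Delta(S)\le2\gamma m$. On $E$, the one-sided gap is therefore at most $-G_n+2\gamma m/\sqrt n$ under $\Pi_0$, and at least $-G_n+\theta_1m/\sqrt n$ under $\Pi_1$. The argument for part 1 applies whenever $2\gamma c<1-2\gamma$, and $\gamma$ can be arbitrarily small. ∎

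### B.4 Proof of Proposition 2

We use the construction of Appendix B.2, with $m/\sqrt n\to\infty$. We may assume $\lambda>0$.

*Part 1.* Take the list of all $2^M$ subsets. By (7) and Lemma 11, $Z\ge(1-2\gamma)m/\sqrt n$ on $E$. In particular, $\mathbb EZ^\circ\to\infty$ by Lemma 8. On the other hand,
$$\sqrt nZ^\circ\le\Big|\sum_i\xi_i\big(\mathbf 1\{\omega_i=\top\}-\tfrac12\big)\Big|+\frac mn\Big|\sum_i\xi_i\Big|+\max_\pm\sum_{i:\,\omega_i\in\mathbb Z_M}(\xi_i)_\pm .$$
The first two terms have expectation $O(\sqrt n)$. Each sum in the last term has mean $m/\kappa$ and variance at most $m$. Thus $\mathbb EZ^\circ\le(1/\kappa+o(1))m/\sqrt n$, and Lemma 9 gives $\hat q\le(1/\kappa+o_P(1))m/\sqrt n$. It remains to choose $\gamma$ with $1-2\gamma>\lambda/\kappa$.

*Part 2.* Choose $s_+,s_->0$ and $\theta\in(0,1/5)$ such that
$$s_++s_->\lambda,\qquad\Pr(\xi\ge s_+)>5\theta,\qquad\Pr(\xi\le-s_-)>5\theta .$$
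Take the list of all members of $\mathcal S_k$, with $k=\lfloor\theta m\rfloor$. Lemma 11 gives $q\le(\theta+3\gamma+o(1))m/\sqrt n$.

Fix an arc $I$ of length $\lfloor M/2\rfloor$. On $E$, at most $2\gamma m$ observations fall on points of $\mathbb Z_M$ that are visited more than once. Hence both $I$ and its complement contain at least $m/4$ points that are visited exactly once.

By the law of large numbers, with probability tending to one we can choose sets $A\subset\mathbb Z_M\setminus I$ and $B\subset I$, each consisting of $k$ such points, whose weights are at least $s_+$ and at most $-s_-$, respectively. The set $S=(I\cup A)\setminus B$ belongs to $\mathcal S_k$ and has the same size as $I$. Therefore
$$Z^\circ\ge\nu^\circ(\phi_S)\ge\nu^\circ(\phi_I)+\frac{k(s_++s_-)}{\sqrt n},\qquad\text{where }\nu^\circ(\phi_I)=O_P(1).$$
Since $\operatorname{Var}Z^\circ\le1$, we get $\mathbb EZ^\circ\ge(\theta(s_++s_-)-o(1))m/\sqrt n$. By Lemma 9, the same bound holds for $\hat q$ with $o_P(1)$ in place of $o(1)$. It remains to choose $\gamma$ with $\theta(s_++s_-)>\lambda(\theta+3\gamma)$. ∎

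### B.5 Proof of Theorem 4

Write $\|\cdot\|$ for the maximum norm on $\mathbb R^p$. Call a centred random vector $W$ *$K$-regular* if
$$\mathbb Ee^{\|W\|/K}\le2\qquad\text{and}\qquad\mathbb E\big[(a\cdot W)^2e^{\|W\|/K}\big]\le2\,\mathbb E(a\cdot W)^2\ \text{ for all }a\in\mathbb R^p .$$

**Lemma 12.** *Let $K\ge1$, $p\ge2$ and $\varepsilon,\delta\in(0,1)$, and let $\ell\le n$ satisfy $\log(p/\delta)\le K\ell$. Let $U_1,\dots,U_n,V_1,\dots,V_n$ be independent $K$-regular vectors in $\mathbb R^p$ whose coordinates have variance at most one. Suppose that, for all $i,j,k$,*
$$|\mathbb EU_{ij}U_{ik}-\mathbb EV_{ij}V_{ik}|\le K\varepsilon,\qquad\mathbb E(U_{ij}-U_{ik})^2\le(1+\varepsilon)\,\mathbb E(V_{ij}-V_{ik})^2+\frac{K\ell}{\varepsilon n}. \tag{10}$$
*Then there is a constant $C_K$, depending only on $K$, such that for all $t$,*
$$\Pr\Big(\max_j\sum_iU_{ij}>(1+\varepsilon)t+C_K\Big\{\frac\ell\varepsilon+\sqrt{\varepsilon n\log(2/\delta)}\Big\}\Big)\le\Pr\Big(\max_j\sum_iV_{ij}>t\Big)+\delta .$$

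*Proof.* Put $\lambda=1+\varepsilon$, $\beta=\varepsilon/(12K)$ and $w=\max\{1/\beta,\sqrt{\varepsilon n/\log(2/\delta)}\}$. For $s\in\mathbb R$, define
$$\Lambda(x)=\frac1\beta\log\sum_je^{\beta x_j},\qquad g(t)=\frac1{1+e^{-t/w}},\qquad h(x)=g(\Lambda(x)-s).$$
Then $0\le\Lambda(x)-\max_jx_j\le\beta^{-1}\log p$. Also, $|g''|\le g'/w$ and $|g'''|\le g'/w^2$. The gradient $\pi(x)=\nabla\Lambda(x)$ is a probability vector, and
$$\nabla^2\Lambda(x)[y,y]=\beta\operatorname{Var}_{\pi(x)}(y),\qquad\operatorname{Var}_\pi(y)=\tfrac12\sum_{j,k}\pi_j\pi_k(y_j-y_k)^2=\min_c\sum_j\pi_j(y_j-c)^2 .$$

*Step 1: Derivatives along a segment.* Fix $x,y\in\mathbb R^p$. For $z\in[0,1]$, let $\pi_z=\pi(x+zy)$, and let $g_z',g_z'',g_z'''$ be the derivatives of $g$ at $\Lambda(x+zy)-s$. Then $\frac{d^2}{dz^2}h(x+zy)=A(z)+B(z)$, where
$$A(z)=\beta g_z'\operatorname{Var}_{\pi_z}(y),\qquad B(z)=g_z''\,(\pi_z\cdot y)^2 .$$
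Each ratio $\pi_{z,j}/\pi_{0,j}$ lies between $e^{-2\beta\|y\|}$ and $e^{2\beta\|y\|}$. Since $1/w\le\beta$, the ratio $g_z'/g_0'$ lies between $e^{-\beta\|y\|}$ and $e^{\beta\|y\|}$. Hence
$$e^{-3\beta\|y\|}A(0)\le A(z)\le e^{3\beta\|y\|}A(0). \tag{11}$$
Furthermore, $B'(z)=g_z'''(\pi_z\cdot y)^3+2\beta g_z''(\pi_z\cdot y)\operatorname{Var}_{\pi_z}(y)$. Using $3\beta=\varepsilon/(4K)$, we obtain
$$|B'(z)|\le\frac{g_0'}w\,3\beta\|y\|e^{3\beta\|y\|}\sum_j\pi_{0,j}y_j^2\le\frac{\varepsilon g_0'}w\,e^{\|y\|/(2K)}\sum_j\pi_{0,j}y_j^2. \tag{12}$$

*Step 2: One replacement.* Let $W$ be $U_i$ or $\lambda V_i$. It is $2K$-regular, and its coordinates have variance at most $4$. With $y=W$, the right side of (12) therefore has expectation at most $8\varepsilon g_0'/w$.

Note that $e^{3\beta\|W\|}=(e^{\|W\|/(2K)})^{\varepsilon/2}$. Jensen's inequality, under the law of $W$ weighted by $(a\cdot W)^2$, gives
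$$\mathbb E\big[(a\cdot W)^2e^{3\beta\|W\|}\big]\le2^{\varepsilon/2}\mathbb E(a\cdot W)^2,\qquad\mathbb E\big[(a\cdot W)^2e^{-3\beta\|W\|}\big]\ge2^{-\varepsilon/2}\mathbb E(a\cdot W)^2 .$$
Since $W$ is centred, $\mathbb Eh(x+W)-h(x)=\int_0^1(1-z)\,\mathbb E[A(z)+B(z)]\,dz$. Together with (11) and (12), this yields
$$\begin{aligned}\mathbb Eh(x+U_i)-\mathbb Eh(x+\lambda V_i)\le{}&\frac{\beta g_0'}2\Big(2^{\varepsilon/2}\,\mathbb E\operatorname{Var}_{\pi_0}(U_i)-2^{-\varepsilon/2}\lambda^2\,\mathbb E\operatorname{Var}_{\pi_0}(V_i)\Big)\\&+\frac{g_0'}{2w}\big|\mathbb E(\pi_0\cdot U_i)^2-\lambda^2\mathbb E(\pi_0\cdot V_i)^2\big|+\frac{8\varepsilon g_0'}w .\end{aligned}$$
By (10) and $2^\varepsilon(1+\varepsilon)\le\lambda^2$, the first bracket is at most $K\ell/(\varepsilon n)$. The absolute value is at most $(K+3)\varepsilon$. Thus
$$\mathbb Eh(x+U_i)-\mathbb Eh(x+\lambda V_i)\le\frac{\tau g_0'}4,\qquad\text{where }\tau=4\Big(\frac\ell n+\frac{10K\varepsilon}w\Big). \tag{13}$$

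*Step 3: Absorbing the error by a shift.* We have $\tau\le12\le w$. Jensen's inequality gives $\mathbb Ee^{-\lambda\|V_i\|/w}\ge2^{-2K/w}\ge2^{-1/6}$. Since $\Lambda(\cdot+\tau\mathbf 1)=\Lambda+\tau$,
$$\mathbb Eh(x+\lambda V_i+\tau\mathbf 1)-\mathbb Eh(x+\lambda V_i)\ge\tau g_0'\,\mathbb Ee^{-(\tau+\lambda\|V_i\|)/w}\ge\frac{\tau g_0'}4 .$$
With (13), this shows that $\mathbb Eh(x+U_i)\le\mathbb Eh(x+\lambda V_i+\tau\mathbf 1)$ for every $x$. Replacing the summands one at a time gives
$$\mathbb Eg\Big(\max_j\sum_iU_{ij}-s\Big)\le\mathbb Eg\Big(\lambda\max_j\sum_iV_{ij}+\frac{\log p}\beta+n\tau-s\Big).$$

Let $v=w\log(2/\delta)$, so that $g(v)\ge1-\delta/2$ and $g(-v)\le\delta/2$. Choose $s=\lambda t+\beta^{-1}\log p+n\tau+v$. Then
$$\Pr\Big(\max_j\sum_iU_{ij}>s+v\Big)\le\Pr\Big(\max_j\sum_iV_{ij}>t\Big)+\delta .$$
Finally, the choice of $w$ gives $\beta^{-1}\log p+n\tau+2v\le C_K\{\ell/\varepsilon+\sqrt{\varepsilon n\log(2/\delta)}\}$. ∎

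*Proof of Theorem 4.* Let $Y_i\in[-1,1]^{2d}$ have coordinates $\pm(f(X_i)-Pf)$. Let $y_i\in[-1,1]^{2d}$ have coordinates $\pm(f(X_i)-P_nf)$, so that $\sum_iy_i=0$. Put $\varepsilon'=\varepsilon/7$.

For a pair of coordinates $j,k$, let $s^2=\mathbb E(Y_{1j}-Y_{1k})^2$ and $\hat s^2=n^{-1}\sum_i(y_{ij}-y_{ik})^2$. Apply Bernstein's inequality to the variables $(Y_{ij}-Y_{ik})^2$, whose variance is at most $4s^2$, and Hoeffding's inequality to $Y_{ij}-Y_{ik}$. With probability at least $1-\delta$, all pairs satisfy
$$|\hat s^2-s^2|\le C\Big(s\sqrt{\frac\ell n}+\frac\ell n\Big)\le\frac{\varepsilon'}2s^2+\frac{C'\ell}{\varepsilon n}. \tag{14}$$
Fix data in this event, and let $I$ and its indexed copies be independent and uniform on $\{1,\dots,n\}$. We make three comparisons.

1. *The original sum and Efron's sum.* The coordinates come in opposite pairs, so (14) covers sums of coordinates as well as differences. By polarization and $\ell\le\varepsilon^2n$, a fresh copy of $Y_1$ and the vector $y_I$ satisfy (10) in both orders, with $\varepsilon'$ in place of $\varepsilon$ and a universal $K$. Both are $2$-regular, as they are bounded by one.

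2. *Efron's sum and the Poisson sum.* Let $V=\sum_{l\le N}y_{I_l}$, where $N\sim\mathrm{Poisson}(1)$. This vector has the same covariance as $y_I$. It is $K$-regular for a universal $K$, because $\|V\|\le N$ and
$$\mathbb E^*\big[(a\cdot V)^2e^{N/K}\big]=\mathbb E\big[Ne^{N/K}\big]\,\mathbb E^*(a\cdot y_I)^2 .$$
A sum of $n$ independent copies of $V$ has the law of $\sum_i(N_i-1)y_i$, where the $N_i$ are independent $\mathrm{Poisson}(1)$ variables.

3. *The Poisson sum and other independent weights.* For each $i$, the vectors $(N_i-1)y_i$ and $\xi_iy_i$ have the same covariance. By dominated convergence, both are $K$-regular for some $K$ depending only on the law of $\xi$.

Apply Lemma 12 to each comparison, in both directions, with parameters $\varepsilon'$ and $\delta/3$. Only the first comparison is needed for Efron's weights. Chaining the inequalities, using $(1+\varepsilon')^3\le1+\varepsilon$, and dividing by $\sqrt n$ proves the theorem. ∎

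### B.6 Proofs of Corollary 5 and Inequality (2)

*Proof of Corollary 5.* Choose $\varepsilon_n\to0$ such that $\log(2d_n)/(\varepsilon_n\sqrt n)\to0$, and fix $\delta\in(0,\alpha/2)$. For large $n$, Theorem 4 applies with $\varepsilon=\varepsilon_n$, and its remainder $r$ tends to zero. With $u=1-\alpha$, it shows that, with probability at least $1-\delta$,
$$q_{u-\delta}(Z)\le(1+\varepsilon_n)\hat q+r,\qquad\hat q\le(1+\varepsilon_n)q_{u+\delta}(Z)+r .$$
By Lemma 7, both $q_{u-\delta}(Z)$ and $q_{u+\delta}(Z)$ are within $C\sqrt\delta+4/\sqrt n$ of $q$, and $q$ is uniformly bounded away from zero. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

*Proof of (2).* Use the soft maximum $\Lambda$ with $\beta=\varepsilon/5$, and put $\lambda=1+\varepsilon$. Since $\beta(1+\lambda)\le\log\lambda$, we have $e^{2\beta}\le\lambda^2e^{-2\beta\lambda}$. The bounds on $\pi_z/\pi_0$ from Step 1 of the proof of Lemma 12 then give, for Rademacher $\xi_i$ and every $x$,
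$$\mathbb E\Lambda(x+Y_i)-\Lambda(x)\le\tfrac\beta2e^{2\beta}\,\mathbb E\operatorname{Var}_{\pi(x)}(Y_i)\le\mathbb E\Lambda(x+\lambda\xi_iY_i)-\Lambda(x).$$
Replacing the summands one at a time yields $\mathbb EZ\le\lambda\mathbb EZ^\circ+\log(2d)/(\beta\sqrt n)$. Finally, $\mathbb EZ^\circ\le\mathbb EZ^*+n^{-1/2}\mathbb EZ$, by the first inequality in the proof of Lemma 9. ∎
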